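# CONVEX DECODING VS. ACTIVE LEARNING: A NORM FOR EVERY FINITE UNION OF SUBSPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compressive sampling (CS) measures a signal through random projections fixed in advance. Adaptive sampling (AS), or *active learning*, chooses each sample in the light of earlier ones. At high SNR, CS with Bayesian reconstruction keeps pace with AS on certain piecewise constant signals, and it has been asked whether $\ell_1$ methods can do the same. This paper shows that convex reconstruction suffices in far greater generality. For any $M$ subspaces of $\mathbb R^n$ of dimension at most $s$, in any relative position, there is a norm whose minimization recovers each fixed signal in their union, with high probability, from $O(s+\log M)$ noiseless random projections. The norm is built by optimal transport, and recovery is stable under noise and model error. Consequently, for every class of binary signals and noise variance at most $1/n$, weighted $\ell_1$ minimization with $O(q)$ projections attains, with high probability and up to a constant, the minimax error of $q$ adaptive samples. The program may be exponentially large. Polynomial size suffices for boundary fragments of every Hölder order $\gamma\ge1$, up to a logarithm and a pixelation term. If one-way functions exist, there are other classes on which efficient AS far outperforms every efficient non-adaptive linear scheme at polynomially bounded SNR.

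## 1. INTRODUCTION

Compressive sampling rests on two facts [2, 3]. A few random projections determine a sparse signal, and a convex program finds it. The first fact extends to essentially any signal model. The number of projections need only be proportional to the description length of the signal [4], or to $s+\log M$ for a union of $M$ subspaces of dimension $s$ [5]. The decoders behind these general results search through the model. The second fact has been extended one model at a time, usually with the help of orthogonality, incoherence or separation.

Adaptive sampling uses feedback to place samples where they are most informative. For $d$-dimensional images with a boundary of Hölder order $\gamma$, its minimax error with $k$ samples is $k^{-\gamma/(d-1)}$ up to logarithms [6, 7]. Castro, Haupt and Nowak [1] showed that non-adaptive projections nearly match AS at high SNR for steps and Lipschitz boundaries. Their decoder is Bayesian. They left open whether $\ell_1$ methods attain the same rates, and how far the comparison extends to other signal classes.

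The standard way to convexify a model is to use the convex hull of its normalized elements, the atomic norm [8]. This can require exponentially more projections than necessary (Section 6). Existing guarantees for unions of subspaces and redundant dictionaries depend on conditioning, on sparsity of analysis coefficients, or on the geometry of the particular dictionary [9, 10, 11]. Closest in aim is the theory of optimal convex regularizers of Traonmilin, Gribonval and Vaiter [12], which gives no measurement bound for a general model. Celentano and Montanari [13] showed that, for some product priors, convex penalties fall short of Bayesian methods by a constant factor. For images, total variation attains the rate for $\gamma=1$ [14], and curvelets give suitably sparse expansions up to $\gamma=2$ [15]. Smoother boundaries have called for a search over adapted representations [16, 17].

We show that every finite union of subspaces has a norm with the guarantees of exhaustive search, up to absolute constants. This answers both questions of [1] for binary signals, provided the dictionary and weights of the $\ell_1$ program may be chosen to suit the class. We then examine when the program can be made efficient.

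## 2. CONVEX DECODING AND ADAPTIVE SAMPLING

A signal $f\in\mathbb R^n$ is observed through
$$y=\Phi f+w .$$
Here $\Phi$ is a $k\times n$ matrix of independent, equiprobable entries $\pm1/\sqrt n$, and $w\sim N(0,\sigma^2I_k)$ is independent of $\Phi$. We write $\|\cdot\|$ for the Euclidean norm and measure error by $n^{-1}\|\widehat f-f\|^2$. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

Given a norm $R$, the estimate is any solution of
$$\widehat f\in\arg\min_v\ \sqrt n\,\|y-\Phi v\|+\lambda R(v),\tag{1}$$
where $\lambda$ is an absolute constant fixed in Section 4. We call $R$ a *weighted $\ell_1$ norm* if
$$R(v)=\min\Big\{\sum_j\omega_j|x_j| : \sum_jx_ja_j=v\Big\}\tag{2}$$
for a finite spanning dictionary $\{a_j\}$ and weights $\omega_j>0$.

The usual measure of how well a convex function $R$ suits a signal $f$ is [8, 18, 19]
$$\Delta_R(f)=\mathbb E\,\mathrm{dist}^2\big(\xi,\partial R(f)\big),\qquad \xi\sim N(0,I_n),$$
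where $\partial R$ is the subdifferential. Our main result is the following.

**Theorem 1.** *Let $V_1,\dots,V_M$ be nonzero subspaces of $\mathbb R^n$ with dimensions $s_m$, and let $c_1,\dots,c_M$ satisfy $\sum_me^{-c_m}\le1$. There is a norm $R$ on $\mathbb R^n$ such that*
$$\Delta_R(f)\le4(s_m+c_m)\qquad\text{for every $m$ and every } f\in V_m .\tag{3}$$
*Moreover, fix any $f\in\mathbb R^n$, $\sigma\ge0$, $t\ge1$ and $m$, and suppose that $k\ge C(s_m+c_m+t)$. With probability at least $1-e^{-t}$, every solution of (1) satisfies*
$$\frac{\|\widehat f-f\|^2}{n}\le C\left[\frac{\mathrm{dist}^2(f,V_m)}{n}+\sigma^2\,\frac{s_m+c_m+t}{k}\right].\tag{4}$$
*If all the $V_m$ are lines, $R$ can be taken to be a weighted $\ell_1$ norm.*

The norm depends only on the subspaces and their codelengths $c_m$, and not on $f$, $k$, $\sigma$ or $\Phi$. Bound (4) has the form of the oracle inequality for complexity-penalized search in [4]. With $c_m=\log M$ and $\sigma=0$, it gives exact recovery of $f\in V_m$ from $O(s_m+\log M)$ projections.

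To compare with AS, let $\mathcal F\subset\{-1,1\}^n$ be nonempty. Let $\mathcal E_q(\mathcal F)$ be the minimax mean square error over all randomized procedures that ask $q$ adaptive yes/no questions about $f$ and receive noiseless answers. Such procedures can simulate any $q$ adaptive point samples at any noise level.

**Theorem 2.** *For every $\mathcal F\subset\{-1,1\}^n$ there is a weighted $\ell_1$ norm with the following property. If $1\le q\le n$, $k\ge Cq$ and $\sigma^2\le1/n$, then for each $f\in\mathcal F$, with probability at least $1-e^{-q}$,*
$$n^{-1}\|\mathrm{sign}(\widehat f)-f\|^2\le C\,\mathcal E_q(\mathcal F).$$

The dictionary in Theorem 2 may be exponentially large. For boundary fragments this can be avoided. Let $d\ge2$ and $n=\ell^d$, with $\ell\ge2$ a power of two. Let $\mathcal F_{d,\gamma}$ consist of the images on $\{1,\dots,\ell\}^d$ that equal $+1$ where $i_d/\ell\le g(i_1/\ell,\dots,i_{d-1}/\ell)$ and $-1$ elsewhere. Here $g$ ranges over a Hölder ball of order $\gamma\ge1$ and radius $\beta$. The Lipschitz case $\gamma=1$ is the one treated in [1].

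**Theorem 3.** *There is a constant $B=B(d,\gamma,\beta)$ such that, for every $k\ge B\log n$, some weighted $\ell_1$ norm with at most $n^B$ atoms has the following property. For each $f\in\mathcal F_{d,\gamma}$, with probability at least $1-e^{-k/B}$,*
$$n^{-1}\|\widehat f-f\|^2\le B\left[\Big(\frac{\log n}{k}\Big)^{\gamma/(d-1)}+n^{-1/d}+\sigma^2\right].$$

Thus, at high SNR and fine resolution, a convex program of polynomial size attains the adaptive rate up to a logarithm, in every dimension and for every $\gamma\ge 1$. The last theorem shows that efficiency cannot be expected for all classes. In it, the measurement vectors and the numbers handed to the decoder have polynomially many binary digits.

**Theorem 4.** *Assume that one-way functions secure against polynomial-size circuits exist. Fix $0<\delta<1/4$ and $b>0$, and let $n^{-b}\le\sigma\le1$. There are classes $\mathcal F_n\subset\{-1,1\}^n$ such that, as $n\to\infty$:*

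*(i) a polynomial-time procedure attains mean square error $O(n^{-\delta})$ with $O(n^\delta\log n)$ adaptive noisy point samples;*

*(ii) for any $k\le n^{1-3\delta}$ non-adaptive unit-norm measurement vectors, random or designed, every polynomial-size circuit has worst-case mean square error at least $1-o(1)$.*

## 3. SIGNAL RECONSTRUCTION ALGORITHM

Program (1) is a square-root lasso [20], so it needs no knowledge of $\sigma$. What is new is the choice of $R$.

Consider first a finite set $S$ of candidate signals with a prior $\mu$. A Bayesian decoder charges the candidate $f$ the price $\log(1/\mu_f)$. We instead choose prices $r_f$ so that the maximizer of $\langle\xi,f\rangle-r_f$, for pure noise $\xi$, has law $\mu$. This is the semi-discrete optimal transport problem [21]. The noise vectors that select $f$ form the cell
$$P_f(r)=\{p:\ \langle p,f'-f\rangle\le r_{f'}-r_f\ \text{ for all } f'\in S\}.\tag{5}$$
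This cell is also the subdifferential at $f$ of the convex envelope of the prices. It has Gaussian measure $\mu_f$, so by concentration of measure its mean square distance from $\xi$ is at most $2\log(1/\mu_f)$. The positions of the candidates play no role in this bound.

A subspace contains infinitely many candidates, so this argument alone does not give (3). Section 4 shows that the choice of a point within $V_m$ costs only its dimension, and then uses duality to remove the prior.

Two lemmas turn bounds on $\Delta_R$ into reconstruction guarantees. The first is of a standard type (see [22] for Gaussian matrices) and is proved at the end of Section 4.

**Lemma 1.** *Let $R$ be a norm, $f,f_0\in\mathbb R^n$, $t\ge1$ and $D=\Delta_R(f_0)+t$. If $k\ge CD$, then with probability at least $1-e^{-t}$ every solution of (1) satisfies*
$$\|\widehat f-f\|^2\le C\big(\|f-f_0\|^2+n\sigma^2D/k\big).$$

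The second is a version of an observation in [12].

**Lemma 2.** *Let $R$ be a norm, and let $R_1$ be the norm (2) with weights $\omega_j=R(a_j)$. If $f=\sum_jx_ja_j$ and $R(f)=\sum_j|x_j|R(a_j)$, then $\Delta_{R_1}(f)\le\Delta_R(f)$.*

Indeed, $R_1\ge R$ by the triangle inequality, with equality at $f$. Hence $\partial R_1(f)\supset\partial R(f)$.

## 4. PROOF OF THEOREM 1

We use Talagrand's transportation inequality [23]. If a law $\nu$ on $\mathbb R^s$ has relative entropy $h$ with respect to the standard Gaussian, then $x\sim\nu$ can be coupled with a standard Gaussian $\xi$ so that $\mathbb E\|x-\xi\|^2\le2h$. In particular,
$$\mathbb E\,\mathrm{dist}^2(\xi,Q)\le2h\ \text{ whenever }\nu(Q)=1,\qquad \mathbb E\|x\|^2\le2s+4h.\tag{6}$$
We also use the following fact. A nonempty closed convex set $Q$ contains a point $\bar p$ with
$$\|\bar p\|^2\le\mathbb E\,\mathrm{dist}^2(\xi,Q).\tag{7}$$
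To see this, take $\bar p$ to be the mean of the projection of $\xi$ onto $Q$, and apply Jensen's inequality.

Put $K_m=3s_m+4c_m$ and $K=\max_mK_m$. For $f\in\bigcup_mV_m$, let $m(f)$ be an index minimizing $K_m$ among the subspaces that contain $f$. In Steps 1–3, fix a finite set $S\subset\bigcup_mV_m$. For $r\in\mathbb R^S$ define
$$\delta_f(r)=\mathbb E\,\mathrm{dist}^2(\xi,P_f(r)),$$
with value $+\infty$ if the cell (5) is empty.

**Step 1: prices for a given prior.** Let $\mu$ be a strictly positive probability vector on $S$, and consider the convex function
$$J(r)=\mathbb E\max_{f\in S}\big(\langle\xi,f\rangle-r_f\big)+\sum_f\mu_fr_f .$$
It is unchanged when a constant is added to all the $r_f$. If $\min_fr_f=0$, then $J(r)\ge\sum_f\mu_fr_f$. Therefore $J$ has a minimizer $r$. The maximizing point $T(\xi)$ is almost surely unique, so $\partial J/\partial r_f=\mu_f-\Pr(T(\xi)=f)$. At the minimizer, $T(\xi)$ has law $\mu$.

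**Step 2: the average bound.** We claim that these prices satisfy
$$\sum_f\mu_f\,\delta_f(r)\le\sum_f\mu_fK_{m(f)}.\tag{8}$$
Let $S_m=\{f\in S:m(f)=m\}$ and $\pi_m=\mu(S_m)$. Fix $m$ with $\pi_m>0$. Let $p$ be a standard Gaussian vector conditioned on $T(p)\in S_m$, and write $p=x+z$ with $x\in V_m$ and $z\in V_m^\perp$.

The law of $p$ has relative entropy $\log(1/\pi_m)$. Let $h_1$ be the relative entropy of the law of $x$, and $h_2(x)$ that of the conditional law of $z$ given $x$, each with respect to the standard Gaussian on its own subspace. By the chain rule,
$$h_1+\mathbb E\,h_2(x)=\log(1/\pi_m).$$

The key point is that $T(p)$ is almost surely a function of $x$ alone. Indeed, it is the unique maximizer over $S_m$ of $\langle p,f\rangle-r_f$, and $\langle p,f\rangle=\langle x,f\rangle$ for $f\in S_m$. Call this maximizer $f(x)$. For almost every $x$, the conditional law of $z$ is then carried by the slice $\{z:x+z\in P_{f(x)}(r)\}$.

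Split a fresh Gaussian vector $\xi$ along $V_m$ and $V_m^\perp$. Moving its first component to $x$ has mean square cost $s_m+\|x\|^2$. Moving its second component into the slice costs at most $2h_2(x)$, by (6). Hence
$$\delta_{f(x)}(r)\le s_m+\|x\|^2+2h_2(x).$$
Averaging over $x$ and using the second part of (6) gives
$$\sum_{f\in S_m}\frac{\mu_f}{\pi_m}\,\delta_f(r)\le3s_m+4h_1+2\,\mathbb Eh_2(x)\le3s_m+4\log\frac1{\pi_m}.$$
Multiply by $\pi_m$ and sum over $m$. Since $\sum_me^{-c_m}\le1$, we have $\sum_m\pi_m\log(1/\pi_m)\le\sum_m\pi_mc_m$, and (8) follows.

**Step 3: removing the prior.** We claim that some $r$ satisfies
$$\delta_f(r)<K_{m(f)}+\tfrac14\qquad\text{for all }f\in S.\tag{9}$$
The constraints in (5) are jointly linear in $(p,r)$. Thus, for $0<\theta<1$,
$$P_f(\theta r+(1-\theta)r')\supset\theta P_f(r)+(1-\theta)P_f(r'),$$
and so each $\delta_f$ is convex in $r$. The set
$$U=\{u\in\mathbb R^S:\ \text{for some } r,\ \ u_f\ge\delta_f(r)-K_{m(f)}\text{ for all }f\}$$
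is therefore convex, and it is nonempty by Step 1.

If (9) fails for every $r$, then $U$ misses the open convex set $\{u:\max_fu_f<1/4\}$. A separating hyperplane gives a probability vector $\mu$ with $\sum_f\mu_fu_f\ge1/4$ on $U$. For $0<\eta<1$, apply Steps 1 and 2 to the positive prior $(1-\eta)\mu+\eta\cdot\mathrm{uniform}$. The resulting vector $u_f=\delta_f(r)-K_{m(f)}$ lies in $U$, and its entries are at least $-K$. By (8),
$$0\ge(1-\eta)/4-\eta K,$$
which is false for small $\eta$. This proves (9).

**Step 4: all signals at once.** Put $a=\sqrt{K+1}$. Choose $L\ge a$, depending only on $n$ and $K$, such that
$$\mathbb E\big[(\|\xi\|+a)^2\,\mathbf 1_{\{2\|\xi\|+a>L\}}\big]\le\tfrac14 .$$
Take $r$ as in (9), and let $P_f'$ be the part of $P_f(r)$ in the centered ball of radius $L$. By (7), $P_f'$ contains a point of norm at most $a$. Hence $\mathrm{dist}(\xi,P'_f)\le\|\xi\|+a$, and the projection of $\xi$ onto $P_f(r)$ has norm at most $2\|\xi\|+a$. It follows that
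$$\mathbb E\,\mathrm{dist}^2(\xi,P'_f)\le K_{m(f)}+\tfrac12 .$$
The function
$$R_S(v)=\max_{f\in S}\ \max_{p\in P_f'}\ \big(r_f+\langle p,v-f\rangle\big)$$
is convex and $L$-Lipschitz. By (5), $R_S(f)=r_f$ for $f\in S$, and so $\partial R_S(f)\supset P'_f$.

Let $\mathcal C$ be the set of convex $L$-Lipschitz functions vanishing at the origin. It is compact under locally uniform convergence. If $R_j\to R$ in $\mathcal C$, then subgradients $p_j\in\partial R_j(f)$ are bounded, and their limit points lie in $\partial R(f)$. Fatou's lemma gives $\Delta_R(f)\le\liminf_j\Delta_{R_j}(f)$. Hence the sets
$$\mathcal C_f=\{R\in\mathcal C:\ \Delta_R(f)\le K_{m(f)}+\tfrac12\},\qquad f\in\textstyle\bigcup_mV_m,$$
are closed. Any finitely many of them share a function $R_S-R_S(0)$. Their intersection $\mathcal K$ is therefore nonempty.

**Step 5: obtaining a norm.** Subdifferentials add, so $\Delta_R(f)$ is convex in $R$, and $\mathcal K$ is convex. Each $V_m$ is a subspace and $\xi$ is symmetric, so $\mathcal K$ is also invariant under $R\mapsto R(\tau\,\cdot)/|\tau|$ for $\tau\ne0$.

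Take $R\in\mathcal K$. As $\tau\to\infty$, $R(\tau v)/\tau$ increases to a positively homogeneous function $R_\infty(v)$. The convergence is locally uniform, so $R_\infty\in\mathcal K$. Then $R_0(v)=(R_\infty(v)+R_\infty(-v))/2$ is a seminorm in $\mathcal K$.

The Euclidean norm has $\Delta\le n+1$ everywhere. With $\eta=1/(2n+2)$, the norm $R=(1-\eta)R_0+\eta\|\cdot\|$ thus satisfies
$$\Delta_R(f)\le3s_m+4c_m+1\le4(s_m+c_m)\qquad\text{for } f\in V_m .$$
This is (3). Bound (4) follows from Lemma 1, with $f_0$ the projection of $f$ onto $V_m$. If the $V_m$ are lines, apply Lemma 2 to a dictionary with one generator for each line, adding the coordinate vectors if they are needed to span. $\square$

**Proof of Lemma 1.** Let $A=\sqrt n\,\Phi$, a matrix of independent signs. We use two known bounds. Let $T\ni0$ be bounded, let $u\ge0$, and put
$$W=\mathbb E\sup_{h\in T}\langle\xi,h\rangle+u\sup_{h\in T}\|h\| .$$
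For any fixed unit vector $\theta\in\mathbb R^k$, each of the inequalities
$$\sup_{h\in T}\big|\|Ah\|-\sqrt k\|h\|\big|\le CW,\qquad\sup_{h\in T}\langle\theta,Ah\rangle\le CW$$
holds with probability at least $1-2e^{-u^2}$. These are the matrix deviation inequality [24] and Talagrand's subgaussian comparison inequality [25, Section 8.6].

By (7), choose $\bar p\in\partial R(f_0)$ with $\|\bar p\|\le\sqrt D$. Define the positively homogeneous function
$$N(h)=\max_{p\in\partial R(f_0)}\langle p-\bar p,h\rangle+\sqrt D\,\|h\|\ \ge\ \sqrt D\,\|h\| .$$
Then
$$R(f_0+h)-R(f_0)\ge N(h)-2\sqrt D\,\|h\|.\tag{10}$$
Comparing $\xi$ with its projection onto $\partial R(f_0)$ gives
$$\langle\xi,h\rangle\le N(h)+\mathrm{dist}(\xi,\partial R(f_0))\,\|h\| .$$
So $W\le3$ for $T=\{N\le1\}$ and $u=\sqrt D$.

Write $\zeta=\sqrt n\,w$, $e=A(f-f_0)$ and $z=e+\zeta$. There is an absolute constant $C_1$ such that, except with probability $4e^{-D}$, for all $h$,
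$$\sqrt k\,\|h\|\le\|Ah\|+C_1N(h),\qquad\langle\zeta,Ah\rangle\le C_1\|\zeta\|N(h).\tag{11}$$
For the second inequality we conditioned on $\zeta$. Except with probability $Ce^{-k/C}$, we also have
$$\|e\|\le2\sqrt k\,\|f-f_0\|,\qquad\|\zeta\|\le2\sigma\sqrt{kn},\qquad\|\zeta\|\le2\|z\|.\tag{12}$$
The last bound holds because $\zeta$ is an isotropic Gaussian independent of $e$, and $\|z\|$ is at least the length of the component of $\zeta$ orthogonal to $e$.

Set $\lambda=8C_1$ and $h=\widehat f-f_0$. Optimality of $\widehat f$ and (10) give
$$\|z-Ah\|-\|z\|+\lambda N(h)\le2\lambda\sqrt D\,\|h\|.\tag{13}$$
Let $\alpha=\|Ah\|$ and $\Sigma=\|z-Ah\|+\|z\|$. Then $\alpha\le\Sigma\le2\|z\|+\alpha$. By (11) and (12), $\langle z,Ah\rangle\le\|e\|\alpha+2C_1\Sigma N(h)$. Multiplying (13) by $\Sigma$ therefore yields
$$\alpha^2+\tfrac\lambda2\,\Sigma N(h)\le2\|e\|\alpha+2\lambda\Sigma\sqrt D\,\|h\|.\tag{14}$$
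It follows that $N(h)\le4\|e\|/\lambda+4\sqrt D\|h\|$. If $\Sigma=0$, this comes directly from (13).

Put $\varepsilon=2\lambda\sqrt{D/k}$, which is at most $1/6$ when $k\ge CD$. The first part of (11) now gives $\sqrt k\|h\|\le2\alpha+\|e\|$. Substituting in (14),
$$\alpha^2\le2\|e\|\alpha+\varepsilon\,(2\|z\|+\alpha)(2\alpha+\|e\|).$$
Either $\alpha\le\|e\|$, or the last factor is at most $3\alpha$ and then $\alpha\le4\|e\|+12\varepsilon\|z\|$. In both cases
$$\sqrt k\,\|h\|\le13\|e\|+24\,\varepsilon\|\zeta\| .$$
With (12), this is the claimed bound. The failure probability is at most $Ce^{-t}$, and increasing $t$ by an absolute constant removes the factor $C$. $\square$

## 5. PROOFS OF THEOREMS 2–4

**Proof of Theorem 2.** Let $\mathcal P_q$ be a maximal subset of $\mathcal F$ whose pairwise squared distances exceed $16n\,\mathcal E_q(\mathcal F)$. Take a procedure whose risk is sufficiently close to $\mathcal E_q(\mathcal F)$. By Markov's inequality, rounding its output to the nearest point of $\mathcal P_q$ identifies each member of $\mathcal P_q$ with probability at least $3/4$. Once its randomness is fixed, the procedure has at most $2^q$ outputs. Hence $|\mathcal P_q|\le2^{q+1}$.

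Apply Theorem 1 to the lines through the points of $\mathcal P_1,\dots,\mathcal P_n$, with codelength $(2q+1)\log2$ for the points of $\mathcal P_q$. By maximality, each $f\in\mathcal F$ has some $f_0\in\mathcal P_q$ with $\|f-f_0\|^2\le16n\,\mathcal E_q(\mathcal F)$. Take $t=q$ in (4). Since $n\sigma^2\le1$ and $k\ge Cq$, we obtain
$$\|\widehat f-f\|^2\le C\|f-f_0\|^2+\tfrac12 .$$
Each sign error contributes at least one to the left side. If $f=f_0$, there are no sign errors. Otherwise $\|f-f_0\|^2\ge4$, and the term $1/2$ is absorbed into the constant. $\square$

**Proof of Theorem 3.** In this proof constants may depend on $d,\gamma,\beta$. Partition the image into $L^d$ equal cubic blocks, where $L\le\ell$ is a power of two. Decompose $\mathbb R^n$ orthogonally into the $L^d$ Haar lines spanning the blockwise constant images and, for each block, the space of mean-zero images supported on that block. There are at most $n$ nonzero summands $H$.

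Give each Haar line its Haar vector as its only atom. For a block, take the nonconstant sign patterns produced by polynomial boundaries of degree less than $\gamma$, and subtract their means. These are surflets [16]. They number at most $n^C$, because they are determined by an arrangement of at most $n$ hyperplanes in a coefficient space of bounded dimension.

Within each $H$, Theorem 1 gives a norm $R_H$ with $\Delta\le C\log n$ at all multiples of atoms, including zero. Add $\tau\|\cdot\|$ to it, with $\tau=C'\sqrt{\log n}$. At nonzero multiples of atoms, $\Delta$ remains $O(\log n)$. At zero, the distance from $\xi$ to the subdifferential becomes $(\mathrm{dist}(\xi,\partial R_H(0))-\tau)_+$. Distance is a 1-Lipschitz function of $\xi$, so Gaussian concentration makes the new value of $\Delta$ at zero at most $1/n$ when $C'$ is large.

Let $R$ be the sum of these norms over the orthogonal components. Then $\Delta$ adds over components. If $f_0$ is a combination of $s$ atoms from distinct summands,
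$$\Delta_R(f_0)\le Cs\log n+1 .$$
By Lemma 2, a weighted $\ell_1$ norm on these atoms and the coordinate vectors obeys the same bound.

Now let $f\in\mathcal F_{d,\gamma}$. Since $g$ is Lipschitz, $f$ is nonconstant on at most $C2^{j(d-1)}$ dyadic cubes of relative side $2^{-j}$. On each block where $f$ is nonconstant, replace $g$ by its Taylor polynomial, and call the resulting image $f_0$. At most $C(\ell L^{-\gamma}+1)$ pixels change in each column, so
$$n^{-1}\|f-f_0\|^2\le C(L^{-\gamma}+\ell^{-1}).$$
The image $f_0$ is constant on every dyadic cube of side at least $1/L$ on which $f$ is constant. It therefore uses at most $CL^{d-1}$ atoms, Haar atoms included, and at most one from each summand.

Choose $L$ as large as possible subject to $C''L^{d-1}\log n\le k$, with $C''$ large. If $L=\ell$, then $f_0=f$. Otherwise $L^{-\gamma}\le C(\log n/k)^{\gamma/(d-1)}$. Lemma 1 with $t=k/B$ completes the proof. $\square$

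**Proof of Theorem 4.** We hide a pseudorandom seed where only chosen queries can find it. This device is familiar in learning theory [26], and one-way functions are also known to obstruct posterior sampling [27].

Let $\kappa=\lceil n^\delta\rceil$, and let $J$ be the largest power of two not exceeding $n^{1-2\delta}$. By [28] there is a pseudorandom generator $G$ that stretches $\kappa$ signs to $n'=n-J\kappa-\log_2J$ signs. Let $\mathcal F_n$ consist of the signals
$$f=(i,\ T_1,\dots,T_J,\ G(T_i)),$$
where the index $i\in\{1,\dots,J\}$ is written in binary and each $T_j\in\{-1,1\}^\kappa$.

For (i), read $i$ and then $T_i$, sampling each entry $O(\log n)$ times so that all are correct with probability $1-1/n$. Output $G(T_i)$ on the last part and zero elsewhere. The mean square error is $O(J\kappa/n)=O(n^{-\delta})$.

For (ii), draw $i$ and $T=(T_1,\dots,T_J)$ uniformly, and condition on the design. Split its columns according to the three parts of $f$, so that
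$$y=\Phi_1i+Z+\Phi_3G(T_i),\qquad Z=\Phi_2T+w .$$
Each coordinate of $\Phi_2T$ has variance at most one, and the $T_j$ are independent. Hence
$$\sum_jI(T_j;Z)\le I(T;Z)\le\tfrac k2\log(1+\sigma^{-2})=o(J).$$
By Pinsker's inequality, $(i,Z,T_i)$ is within total variation $o(1)$ of $(i,Z,U)$, where $U$ is an independent uniform seed.

Clip the decoder's output to $[-1,1]^n$, and consider its squared error on the last part divided by $n$. This loss is bounded, so replacing $G(T_i)$ by $G(U)$ in both $y$ and the loss changes its mean by $o(1)$. Replacing $G(U)$ by a uniform $X\in\{-1,1\}^{n'}$ also changes it by $o(1)$. Otherwise, fixing the design, $i$ and $Z$ would give a polynomial-size distinguisher for $G$.

After these replacements, the same information bound gives $\sum_jI(X_j;y)=O(k\log n)=o(n)$. Pinsker's inequality gives $\mathbb E\big[\mathbb E[X_j\mid y]^2\big]\le2I(X_j;y)$. Every estimate of $X$ thus has expected squared error at least $n'-o(n)=n-o(n)$. $\square$

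## 6. EXAMPLES

*The weights matter.* Consider the $n+1$ binary signals $\mathbf 1,\mathbf 1-2e_1,\dots,\mathbf 1-2e_n$, which all have the same length. Under equal weights, $\mathbf 1$ has norm one, and every $\mathbf 1-2x$ with $x\ge0$ and $\sum_ix_i\le1$ has norm at most one. Unique recovery of $\mathbf 1$ from noiseless data thus fails whenever $\ker\Phi$ contains a nonzero nonnegative vector. This happens unless the row space of $\Phi$ meets the open positive orthant. A $k$-dimensional subspace meets at most $2\sum_{j<k}\binom{n-1}{j}$ open orthants. By sign symmetry, recovery therefore fails with probability tending to one for $k\le n/3$. With the weights of Theorem 1, the same dictionary needs only $O(\log n)$ projections.

*Coherent dictionaries.* Take any $N$ nonzero vectors, and let the $V_m$ be the spans of their $s$-element subsets. Then $\Delta_R\le4s+4s\log(eN/s)$ at every $s$-sparse combination. Each such signal is recovered exactly, with high probability, from $O(s\log(eN/s))$ noiseless projections. No incoherence is required. It is the signal that is recovered, since its coefficients need not be identifiable.

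*Curved models.* Suppose that the unit vectors of a cone have $\epsilon$-nets of size at most $(A/\epsilon)^p$ for all $0<\epsilon<1$, with $A\ge2$ and $p\ge1$. Matrices that are both sparse and of low rank are an example. Applying Theorem 1 to the lines through a net gives a convex decoder with relative error $O(\epsilon)$ from $O(p\log(A/\epsilon))$ noiseless projections.

*Denoising.* Let $\widehat f$ minimize $\frac12\|f+\sigma\xi-v\|^2+\sigma R(v)$. For $p\in\partial R(f_0)$, monotonicity of $\partial R$ gives
$$\langle\widehat f-f,\widehat f-f_0\rangle\le\sigma\|\xi-p\|\,\|\widehat f-f_0\|,$$
and hence $\|\widehat f-f\|^2\le\|f-f_0\|^2+\sigma^2\|\xi-p\|^2$. With the norm of Theorem 1,
$$\mathbb E\|\widehat f-f\|^2\le\min_m\big[\mathrm{dist}^2(f,V_m)+4\sigma^2(s_m+c_m)\big].$$
This is the oracle inequality of Gaussian model selection [29], with leading constant one, attained by a convex penalty. For sparse vectors it has the minimax order, so (3) cannot be improved in general by more than a constant factor.

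## 7. CONCLUSIONS

For every finite union of subspaces, a single norm reproduces the guarantees of complexity-penalized search up to absolute constants. In particular, at high SNR, random projections with weighted $\ell_1$ reconstruction match active learning on every class of binary signals. What remains of the advantage of adaptivity in that regime is computational. It essentially disappears for boundary fragments, and it can be polynomially large for other classes if one-way functions exist.

The norm is obtained by an existence argument, and we make no claim about the cost of finding it. The guarantees hold for each fixed signal, rather than for all signals with one draw of $\Phi$. For curved models we obtain exponentially small error but not exact recovery. It would be interesting to remove these last two restrictions, and to determine which models admit a norm that is both statistically optimal and easy to evaluate.

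## 8. REFERENCES

[1] R. Castro, J. Haupt, and R. Nowak, "Compressed sensing vs. active learning," in *Proc. IEEE ICASSP*, 2006.

[2] E. Candès and T. Tao, "Near-optimal signal recovery from random projections: Universal encoding strategies?," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[3] D. Donoho, "Compressed sensing," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[4] J. Haupt and R. Nowak, "Signal reconstruction from noisy random projections," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[5] T. Blumensath and M. Davies, "Sampling theorems for signals from the union of finite-dimensional linear subspaces," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[6] A. Korostelev, "On minimax rates of convergence in image models under sequential design," *Statist. Probab. Lett.*, vol. 43, 1999.

[7] R. Castro and R. Nowak, "Minimax bounds for active learning," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

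[8] V. Chandrasekaran, B. Recht, P. Parrilo, and A. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, 2012.

[9] N. Rao, B. Recht, and R. Nowak, "Signal recovery in unions of subspaces with applications to compressive imaging," arXiv preprint, 2012.

[10] E. Candès, Y. Eldar, D. Needell, and P. Randall, "Compressed sensing with coherent and redundant dictionaries," *Appl. Comput. Harmon. Anal.*, vol. 31, 2011.

[11] M. März, C. Boyer, J. Kahn, and P. Weiss, "Sampling rates for $\ell^1$-synthesis," *Found. Comput. Math.*, vol. 23, 2023.

[12] Y. Traonmilin, R. Gribonval, and S. Vaiter, "A theory of optimal convex regularization for low-dimensional recovery," *Inf. Inference*, vol. 13, 2024.

[13] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, vol. 50, 2022.

[14] D. Needell and R. Ward, "Stable image reconstruction using total variation minimization," *SIAM J. Imaging Sci.*, vol. 6, 2013.

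[15] E. Candès and D. Donoho, "New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities," *Comm. Pure Appl. Math.*, vol. 57, 2004.

[16] V. Chandrasekaran, M. Wakin, D. Baron, and R. Baraniuk, "Representation and compression of multidimensional piecewise functions using surflets," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[17] E. Le Pennec and S. Mallat, "Bandelet image approximation and compression," *Multiscale Model. Simul.*, vol. 4, 2005.

[18] D. Amelunxen, M. Lotz, M. McCoy, and J. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, 2014.

[19] S. Oymak and B. Hassibi, "Sharp MSE bounds for proximal denoising," *Found. Comput. Math.*, vol. 16, 2016.

[20] A. Belloni, V. Chernozhukov, and L. Wang, "Square-root lasso: Pivotal recovery of sparse signals via conic programming," *Biometrika*, vol. 98, 2011.

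[21] F. Aurenhammer, F. Hoffmann, and B. Aronov, "Minkowski-type theorems and least-squares clustering," *Algorithmica*, vol. 20, 1998.

[22] S. Oymak, C. Thrampoulidis, and B. Hassibi, "The squared-error of generalized LASSO: A precise analysis," in *Proc. Allerton Conf.*, 2013.

[23] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[24] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," in *Geometric Aspects of Functional Analysis*, Springer, 2017.

[25] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[26] V. Feldman, "On the power of membership queries in agnostic learning," *J. Mach. Learn. Res.*, vol. 10, 2009.

[27] S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun, "Diffusion posterior sampling is computationally intractable," in *Proc. ICML*, 2024.

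[28] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby, "A pseudorandom generator from any one-way function," *SIAM J. Comput.*, vol. 28, 1999.

[29] L. Birgé and P. Massart, "Gaussian model selection," *J. Eur. Math. Soc.*, vol. 3, 2001.
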